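# On the loss of shape information in the distribution-free newsboy problem with forecast updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsboy who knows that demand is non-skewed, symmetric, or symmetric and unimodal can usually guarantee more than Scarf's mean–variance profit. We determine how much of this gain remains when demand results from $n$ forecast updates, each of which has the assumed shape conditionally on the past. The support, mean and variance of demand are given, and Scarf's two-point distribution is assumed to lie strictly inside the support. For non-skewed updates, the gain is zero exactly when the critical ratio is in $[2^{-n},1-2^{-n}]$. For symmetric updates it is $O(4^{-n})$, and under an explicit support condition we find a worst-case order quantity in closed form. For symmetric and unimodal updates, we prove matching lower and upper bounds of order $n^{-3/2}(\tfrac{e}{2}\ln 2)^n$ as $n\to\infty$. This order becomes $1/n$ if the updates are also known to have equal variances.

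*Keywords:* Inventory; Newsboy problem; Incomplete probabilistic information; Forecast updates; Worst-case order quantity

## 1. Introduction

A newsboy buys $q$ items at a unit cost $c$ before seeing a random demand $X$. He sells at a price $p$ and salvages leftovers at $s$, where $p>c>s$. Let $r=(p-c)/(p-s)$. When only the mean $\mu$ and variance $\sigma^2$ are known, Scarf [17] showed that, unless the restriction on the range of demand is binding, the smallest expected profit is maximized by
$$q_S=\mu+\frac{(2r-1)\sigma}{2\sqrt{r(1-r)}};$$
see also [3]. The least favorable distribution has two atoms, and it is skewed for $r\ne1/2$.

Kamburowski [8] excluded this distribution by assuming that demand is non-skewed, symmetric, or symmetric and unimodal. He studied the sharp bounds and order quantities for these three cases on a known support, extending his work in [7]. Bounds under such shape constraints also appear in [14,10,11]. In these papers the shape is imposed on the final random quantity.

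Demand uncertainty often accumulates in stages, as in the martingale model of forecast evolution [5]. Then the shape assumption is naturally made about each forecast update. If the updates are independent, their sum inherits each of the three shapes, and the guarantees of [8] remain valid. This can fail when the size of an update depends on the earlier ones.

Rubin and Sellke [15] proved that every distribution with mean zero is that of a sum of two dependent symmetric variables, but their summands need not be conditionally symmetric. Robust inventory models with martingale demand were studied in [18,9], using mean and support information. We are not aware of earlier results on the rate at which the guarantees of [8] deteriorate under conditional shape constraints.

We find that the three cases behave very differently. Suppose that Scarf's atoms lie strictly inside the support. Then the gain over Scarf's guarantee after $n$ updates is as follows.

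| Conditional shape of the updates | Gain |
|---|---|
| Non-skewed | zero if and only if $2^{-n}\le r\le1-2^{-n}$ |
| Symmetric | explicit for large $n$, and $O(4^{-n})$ |
| Symmetric and unimodal | $\Theta(n^{-3/2}\lambda^n)$, where $\lambda=\frac e2\ln2\approx0.942$ |
| Symmetric and unimodal, with equal unconditional variances | $\Theta(1/n)$ |

The third line is the main result. Its upper bound comes from an explicit demand process against which no order quantity does better. Its lower bound holds for all adaptive choices of the updates.

Several of our tools have classical origins. The examples use versions of the bold play of Dubins and Savage [2]. The symmetric case is related to the finite-population inequalities of [12,16]. The factor $n^{-3/2}$ is familiar from random walks conditioned to stay positive [6]. Our lower bound adapts the idea of a perturbed heat-kernel subsolution, used for the Fisher–KPP equation in [4,13], to a controlled martingale.

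Section 2 defines the model, and Section 3 contains the probabilistic bounds. Section 4 turns them into statements about profits and order quantities. Section 5 concludes.

## 2. Problem formulation

Let $X_0,\dots,X_n$ be a bounded martingale with constant $X_0$, where $n\ge1$. We say that it is of *type N*, *type S*, or *type U* if the conditional distribution of each update $X_k-X_{k-1}$, given $X_0,\dots,X_{k-1}$, almost surely

- (N) has third moment zero,
- (S) is symmetric about zero, or
- (U) is symmetric about zero and unimodal.

Throughout, $V$ is uniform on $[-1,1]$. By Khinchine's theorem [1, Ch. 1], the distributions in (U) are exactly the mixtures of the distributions of $hV$, $h\ge0$.

Each of the three classes of update distributions is closed under mixing. Hence the type may be verified conditionally on additional information, and it is preserved by mixing martingales with a common starting point. It is also preserved by affine maps.

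Fix $0<\sigma<d\le\mu$. For a given type, let $\mathcal F_n$ be the family of demands $X=X_n$ such that
$$X_0=\mu,\qquad \operatorname{Var}(X)=\sigma^2,\qquad \mu-d\le X\le\mu+d.$$
For $n=1$ these are the three families of [8]. The order is placed at time $0$, and its expected profit is
$$\pi(q)=(p-c)\mu-(p-s)C_X(q),\qquad C_X(q)=E(X-q)^++(1-r)(q-\mu).$$
A worst-case order quantity $\underline q_n^*$ is therefore a minimizer in
$$C_n^*=\min_q\ \sup_{X\in\mathcal F_n}C_X(q).$$
Scarf's value of this cost is $C_S=\sigma\sqrt{r(1-r)}$. We define the *gain* by
$$G_n=1-C_n^*/C_S .$$
Thus the best guaranteed profit exceeds Scarf's by $(p-s)C_SG_n$.

Scarf's atoms are $\mu-\sigma\sqrt{(1-r)/r}$ and $\mu+\sigma\sqrt{r/(1-r)}$. They lie strictly inside the support if and only if
$$\frac{\sigma^2}{d^2+\sigma^2}<r<\frac{d^2}{d^2+\sigma^2}.\tag{1}$$

## 3. Theoretical background

The first lemma links the gain to the question of how closely a martingale can approach a two-point set. Write $\delta(x)=\min\{x^2,(1-x)^2\}$.

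**Lemma 1.** *Let $X$ have mean $\mu$ and variance $\sigma^2$.*

*(a) For $\Delta>0$, put $Z=\frac12+(X-q)/\Delta$ and $z=EZ$. Then*
$$C_X(q)=\frac{\sigma^2}{2\Delta}+\frac\Delta2\left[r(1-r)+(z+r-1)^2-E\delta(Z)\right].\tag{2}$$
*In particular, if $q=q_S$ and $\Delta=\sigma/\sqrt{r(1-r)}$, then $z=1-r$ and*
$$1-\frac{C_X(q_S)}{C_S}=\frac{E\delta(Z)}{2r(1-r)}.\tag{3}$$

*(b) If $\eta$ is a random variable in $[0,1]$ with mean $1-r'$, then for every $q$,*
$$C_X(q)\ge\operatorname{Cov}(X,\eta)+(q-\mu)(r'-r).\tag{4}$$

**Proof.** For (a), use $2(Z-\frac12)^+=Z^2-\delta(Z)$ and $EZ^2=z^2+\sigma^2/\Delta^2$. For (b), use $(X-q)^+\ge(X-q)\eta$. ∎

We first consider non-skewed and symmetric updates.

**Lemma 2.** *Let $0<z<1$. A martingale of type N with $Z_0=z$ and $Z_n\in\{0,1\}$ exists if and only if $2^{-n}\le z\le1-2^{-n}$.*

**Proof.** By reflection, assume $z\le1/2$. From $z=1/2$, one symmetric step reaches $\{0,1\}$.

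The distribution on $\{0,a\}$ with mean $z$ has third central moment $z(a-z)(a-2z)$. For $1/4\le z<1/2$, this is positive when $a=1$ and non-positive when $a=1/2$. Some mixture of these two distributions is thus a non-skewed step to $\{0,\frac12,1\}$, and two steps suffice. From $z<1/4$, move to $0$ or $2z$ with equal probabilities and use induction. Unused steps are set to zero.

Conversely, suppose that $Z'\in\{0\}\cup[a,\infty)$ has mean $x\in(0,a/2)$, and let $D=Z'-x$. Then
$$ED^3=E[D(D-x)(D+x)]>0,$$
because the product vanishes when $Z'=0$ and is positive when $Z'\ge a$. Backward induction now shows that $Z_{n-j}\in\{0\}\cup[2^{-j},\infty)$ almost surely. Hence $z\ge2^{-n}$. ∎

**Lemma 3.** *Every martingale of type S with $Z_0=z$ satisfies $E\delta(Z_n)\ge\operatorname{dist}(z,2^{-n}\mathbb Z)^2$.*

**Proof.** Let $a_\pm$ be points of $2^{-j}\mathbb Z$ nearest to $x\pm h$. Their midpoint is in $2^{-j-1}\mathbb Z$, so convexity of the square gives
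$$\tfrac12(x+h-a_+)^2+\tfrac12(x-h-a_-)^2\ge\operatorname{dist}(x,2^{-j-1}\mathbb Z)^2.$$
Start from $\delta(x)\ge\operatorname{dist}(x,\mathbb Z)^2$ and condition successively on the past. ∎

The rest of this section concerns type U. Put
$$\tau=\ln2,\qquad \alpha=\frac1\tau-1\approx0.4427,\qquad \lambda=\frac{e\tau}2,\qquad \varepsilon_n=n^{-3/2}\lambda^n.$$
In this section, $b$ and $B$ denote positive absolute constants whose values may change from line to line.

**Theorem 1.** *(a) Let $Z_0=z\in[0,1]$ and*
$$Z_k=Z_{k-1}+\min(Z_{k-1},1-Z_{k-1})V_k,\tag{5}$$
*where the $V_k$ are independent copies of $V$. This martingale is of type U, stays in $[0,1]$, and satisfies $E[Z_n(1-Z_n)]\le B\varepsilon_n$.*

*(b) For every $z\in(0,1)$ there is $b_z>0$ such that, for all $n$, every martingale of type U with $Z_0=z$ satisfies $E\delta(Z_n)\ge b_z\varepsilon_n$. The martingale is allowed to leave $[0,1]$.*

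Since $\delta(x)\le x(1-x)$ on $[0,1]$, the two bounds match.

**Proof of (a).** We use Abel polynomials in $\ln x$. For $x>0$ and $k\ge4$, let
$$A_k(x)=\frac{-\ln x\,[(\ln x+k\tau)^+]^{k-1}}{2^k\,k!\,x},\qquad \gamma_k=\frac{(k\tau)^{k-1}}{2^k\,k!}.$$
By Stirling's formula, $\gamma_k\le B\varepsilon_k$. The function $A_k$ is bounded and vanishes near zero. It is non-negative on $(0,1]$ and non-positive on $[1,\infty)$. Differentiation gives $(xA_{k+1}(x))'=A_k(2x)$. Thus, with $R$ uniform on $[0,2]$,
$$A_{k+1}(x)=EA_k(xR).$$
Furthermore,
$$\frac{A_k(x)}{\gamma_k}=\frac{-\ln x}{x}\left[\Big(1+\frac{\ln x}{k\tau}\Big)^+\right]^{k-1}\longrightarrow-x^\alpha\ln x .$$
The inequality $1+y\le e^y$ gives the domination
$$|A_k(x)|\le\gamma_k|\ln x|\max(x^{0.08},x^\alpha).\tag{6}$$

Set $W_k(0)=0$, and for $x>0$ define
$$W_k(x)=\int_0^\infty\min(x,t)\frac{A_k(t)}{t^2}\,dt=\int_0^\infty\min(1,t)\frac{A_k(xt)}{t^2}\,dt.$$
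The second expression and Fubini's theorem give $W_{k+1}(x)=EW_k(xR)$. The first gives $W_k'(x)=\int_x^\infty A_k(t)t^{-2}dt$, so $W_k$ is concave on $[0,1]$. By dominated convergence,
$$\frac{W_k'(e^{-2})}{\gamma_k}\longrightarrow\frac{e^{2(1-\alpha)}}{1-\alpha}\Big(2-\frac1{1-\alpha}\Big)>0.$$
Hence there is $k_1$ such that, for all $k\ge k_1$, the function $w_k(x)=W_k(e^{-2}x)$ is concave and strictly increasing on $[0,1]$. By (6),
$$w_k(1)\le\int_0^1A_k(t)\,\frac{dt}t\le B\gamma_k.$$

Let $Y_j=\min(Z_j,1-Z_j)$. Then $Y_{j+1}\le Y_jR_{j+1}\le1$, where $R_{j+1}$ equals $1+V_{j+1}$ if $Z_j\le1/2$ and $1-V_{j+1}$ otherwise. Given the past, $R_{j+1}$ is uniform on $[0,2]$. Therefore $Ew_k(Y_{j+1})\le Ew_{k+1}(Y_j)$ for $k\ge k_1$. Using concavity and then iterating,
$$w_{k_1}(1)\,EY_n\le Ew_{k_1}(Y_n)\le w_{k_1+n}(1)\le B\varepsilon_n.$$
Finally, $Z_n(1-Z_n)\le Y_n$. ∎

Part (b) needs two more lemmas. A uniform step of half-width $\theta x$ multiplies a position $x>0$ by $R_\theta=1+\theta V$. For $0\le\theta\le1$, let $m_\theta(a)=ER_\theta^a$. Then $m_1(a)=2^a/(1+a)$, and
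$$\ln m_1(\alpha+t)=\ln\lambda+\tau t-\ln(1+\tau t).\tag{7}$$
In particular, $\lambda=m_1(\alpha)$ is the minimum of $m_1$.

For $0\le\theta\le1$ and $0\le t\le2$, write
$$u=1-\theta,\qquad \xi=-\ln R_\theta,\qquad \hat E[\,\cdot\,]=\frac{E[R_\theta^{\alpha+t}\,\cdot\,]}{m_\theta(\alpha+t)}.$$

**Lemma 4.** *There is an absolute constant $K\ge2$ such that, with $J(t)=\dfrac{\tau^2t^2}{2(1+Kt)}$, the following hold for all $\theta\in[0,1]$ and $t\in[0,2]$:*
$$\ln m_\theta(\alpha+t)\ge\ln\lambda+J(t)+b(u+t^3),\tag{8}$$
$$\hat E\xi^4\le B,\qquad \hat E\xi^2\le\tau^2+B(u+t),\qquad \hat E\xi\ge-t\,[\tau^2+B(u+t)].\tag{9}$$

**Proof.** For $0<a<1$,
$$m_\theta(a)=1+\sum_{j\ge1}\binom a{2j}\frac{\theta^{2j}}{2j+1},\tag{10}$$
and all coefficients in the sum are negative. Hence
$$1\ge m_\theta(a)\ge m_1(a)+a(1-a)u/6.$$

Suppose $t\le1/2$, so that $\alpha+t<0.95$. The last display, (7), and $x-\ln(1+x)\ge x^2/(2+2x)$ give
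$$\ln m_\theta(\alpha+t)\ge\ln\lambda+\frac{\tau^2t^2}{2(1+t)}+bu.$$
This implies (8) for any $K\ge2$.

Suppose $t\ge1/2$. Then $m_\theta(\alpha+t)\ge m_1(\alpha+\frac12)>\lambda$; for exponents $a\ge1$ we use Jensen's inequality $m_\theta(a)\ge1$. Since $J\le\tau^2/K$ on $[0,2]$, (8) follows by fixing $K$ large and then $b$ small.

The functions $x^a|\ln x|^j$ are uniformly bounded for $0<x\le2$, $\alpha\le a\le\alpha+2$ and $0\le j\le4$. Also $m_\theta(a)\ge\lambda$. This proves the first bound in (9). It also shows that $\hat E\xi^2$ is Lipschitz in $(\theta,t)\in[\frac12,1]\times[0,2]$. By (7), its value at $(1,0)$ is $\tau^2$. The second bound follows for $\theta\ge1/2$, and for $\theta<1/2$ it follows from the first.

For the third bound, we show that $m_\theta'(\alpha)\le0$. The series (10) can be differentiated term by term in $a$, because the resulting coefficients are $O(j^{-2}\ln j)$ locally uniformly on $(0,1)$. At $a=\alpha$ they are
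$$\frac1{2j+1}\binom\alpha{2j}\left(\frac1\alpha-\sum_{i=1}^{2j-1}\frac1{i-\alpha}\right).$$
These are positive for $j\ge2$, since $\frac1\alpha<2.3<\frac1{1-\alpha}+\frac1{2-\alpha}$. Consequently,
$$m_\theta'(\alpha)\le\theta^2m_1'(\alpha)=0.$$
Now $-\hat E\xi=(\ln m_\theta)'(\alpha+t)$ and $(\ln m_\theta)''(\alpha+t)\le\hat E\xi^2$. Integrating the second bound in (9) over $[0,t]$ gives the third. ∎

We next construct test functions. Let
$$g(y)=\begin{cases}1+y-\sqrt{1+y},&y\ge0,\\0,&y<0,\end{cases}\qquad\quad \phi_k(y)=\max_{0\le t\le2}\,[ty-kJ(t)].$$
The function $g$ is convex, non-decreasing and 1-Lipschitz. Define
$$f_k(x)=\lambda^kx^\alpha g(y)e^{-\phi_k(y)},\qquad y=-\ln x,$$
for $x>0$, and $f_k(x)=0$ for $x\le0$. Thus $f_k$ is positive exactly on $(0,1)$.

**Lemma 5.** *There is $k_0$ such that, for $k\ge k_0$, $0<x<1$ and $0\le\theta\le1$,*
$$Ef_k(xR_\theta)\ge\exp\Big(-\frac3{2k}-Bk^{-5/4}\Big)f_{k+1}(x).\tag{11}$$

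**Proof.** Let $y=-\ln x>0$, and let $t=\phi_k'(y)$ be the maximizer in the definition of $\phi_k(y)$. We use $\hat E$ with this $t$. Put
$$\ell=(1+y)^{-1/2},\qquad w=u+t+\ell\le4,$$
and note that $y/g(y)=1+\ell$.

We have $J''(t)=\tau^2(1+Kt)^{-3}$ and $ktJ''(t)\le kJ'(t)\le y$. Therefore
$$\tau^2t\le(1+Bt)\,y/k.\tag{12}$$
Also, $\phi_k'$ is Lipschitz with values in $[0,2]$, and $0\le\phi_k''\le(1+K\phi_k')^3/(\tau^2k)$ almost everywhere. Hence the remainder $T=\phi_k(y+\xi)-\phi_k(y)-t\xi$ satisfies
$$0\le T\le\frac{\xi^2}{2\tau^2k}\Big(1+Bt+\frac{B|\xi|}k\Big).\tag{13}$$

Let $H=g(y+\xi)/g(y)$. Since $\phi_{k+1}(y)\ge\phi_k(y)-J(t)$,
$$\frac{Ef_k(xR_\theta)}{f_{k+1}(x)}\ge\frac{m_\theta(\alpha+t)}{\lambda e^{J(t)}}\,\hat E[He^{-T}].$$
By (8) and Jensen's inequality,
$$\ln\frac{Ef_k(xR_\theta)}{f_{k+1}(x)}\ge b(u+t^3)+\ln\hat EH-\frac{\hat E[HT]}{\hat EH}.\tag{14}$$
We estimate the last two terms in turn.

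*The term $\ln\hat EH$.* By convexity, $g(y+\xi)-g(y)-g'(y)\xi\ge0$. If $\theta\ge1/2$, the event $\{\frac12\le R_\theta\le\frac34\}$ has probability at least $b$ under $\hat E$. On this event the difference is at least $b\ell^3$, because $g''(y)=\frac14(1+y)^{-3/2}$. Also $g(y)\le\ell^{-2}$ and $0\le g'(y)\le1$. With (9) and (12), this gives
$$\hat EH\ge1-\frac{1+Bw}k+b\ell^5\mathbf 1_{\{\theta\ge1/2\}}.$$
For large $k$ it follows that $\hat EH\ge1-B/k>0$ and
$$\ln\hat EH\ge b\ell^5\mathbf 1_{\{\theta\ge1/2\}}-\frac{1+Bw}k-\frac B{k^2}.\tag{15}$$

*The term $\hat E[HT]/\hat EH$.* We claim that
$$\frac{\hat E[HT]}{\hat EH}\le\frac{1+Bw}{2k}+\frac B{k^2}.\tag{16}$$
If $y\ge1$, then $H\le1+|\xi|/g(y)\le1+B\ell|\xi|$. So (16) follows from (13), (9) and $\hat EH\ge1-B/k$.

If $y<1$, then $w>1/\sqrt2$, and it suffices to bound the left side by $B/k$. For $\theta<1/2$, we have $|\xi|\le\ln2$, and hence $T\le B/k$. For $\theta\ge1/2$, the event used above gives $\hat Eg(y+\xi)\ge b$, while (9) and (13) give $\hat E[g(y+\xi)T]\le B/k$. This proves (16).

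Finally, $u+t^3+\ell^5\mathbf 1_{\{\theta\ge1/2\}}\ge bw^5$, since $u>1/2$ when the indicator vanishes. Thus the right side of (14) is at least
$$-\frac3{2k}+bw^5-\frac{Bw}k-\frac B{k^2}.$$
Minimizing over $w\ge0$ proves (11). ∎

**Proof of Theorem 1(b).** We must also allow steps that cross zero. Let $\rho=\lambda e^{J(2)}$. Taking $\theta=0$ and $t=2$ in (8) shows that $\rho<1$. For $y=-\ln x>0$, we have $\phi_k(y)\ge2y-kJ(2)$ and $x^\alpha g(y)\le ye^{-\alpha y}<1$. Hence
$$f_k(x)\le\rho^kx^2.\tag{17}$$
Increase $k_0$ so that $\rho^{k+1}\le k^{-6}/12$ for all $k\ge k_0$. With the constant $B$ of (11), define
$$\kappa_{k_0}=1,\qquad \kappa_{k+1}=\frac{\kappa_k}{1+k^{-2}}\exp\Big(-\frac3{2k}-Bk^{-5/4}\Big).$$
Then $bk^{-3/2}\le\kappa_k\le1$. Let $\Psi_k(x)=\min(x,0)^2+\kappa_kf_k(x)$. We claim that
$$E\Psi_k(x+hV)\ge\Psi_{k+1}(x)\qquad(x\in\mathbb R,\ h\ge0,\ k\ge k_0).\tag{18}$$
For $x\notin(0,1)$, this follows from the convexity of $\min(x,0)^2$. For $x\in(0,1)$, write $h=\theta x$. There are three cases.

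- If $\theta\le1$, apply Lemma 5.
- If $1<\theta\le1+k^{-2}$, then $f_k\ge0$ gives $Ef_k(xR_\theta)\ge Ef_k(xR_1)/\theta$. Apply Lemma 5 to $R_1$.
- If $\theta>1+k^{-2}$, then by (17),
$$E\min(xR_\theta,0)^2=\frac{(\theta-1)^3}{6\theta}x^2\ge\frac{x^2}{12k^6}\ge f_{k+1}(x).$$

This proves (18). Now let $(M_k)$ be of type U with $M_0=x\in(0,1)$. Note that $\Psi_{k_0}(a)\le a^2\mathbf 1_{\{a<1\}}$, and that $\phi_k(y)\le2y$ for $y\ge0$. Khinchine's theorem and (18) yield
$$E\big[M_n^2\mathbf 1_{\{M_n<1\}}\big]\ge E\Psi_{k_0}(M_n)\ge\Psi_{k_0+n}(x)\ge b\,x^{\alpha+2}g(-\ln x)\,\varepsilon_n.$$
By reflection assume $z\le1/2$, and take $M_k=\frac43Z_k$. Then $M_n^2\mathbf 1_{\{M_n<1\}}\le16\,\delta(Z_n)$, which completes the proof. ∎

## 4. Worst-case order quantities and profits

By (3), $G_n\ge0$ whenever $\mathcal F_n$ is non-empty. We now treat the three types in turn.

**Theorem 2.** *Assume (1), and let the updates be of type N. If $2^{-n}\le r\le1-2^{-n}$, then $G_n=0$ and $q_S$ is a worst-case order quantity. Otherwise $G_n>0$.*

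**Proof.** In the first case, Lemma 2 provides a martingale from $1-r$ to $Z_n\in\{0,1\}$. By (1), the demand
$$X=\mu+\frac{\sigma(Z_n-1+r)}{\sqrt{r(1-r)}}$$
belongs to $\mathcal F_n$. Inequality (4) with $\eta=Z_n$ gives $C_X(q)\ge C_S$ for every $q$. By (3), ordering $q_S$ never costs more than $C_S$.

In the second case, consider the admissible joint distributions of $(X_0,\dots,X_n)$. They are supported on a fixed cube. Type N means that
$$E[(X_k-X_{k-1})^i\varphi(X_0,\dots,X_{k-1})]=0$$
for $i=1,3$, all $k$, and all continuous $\varphi$. These conditions and the variance constraint are weakly closed, so the admissible set is weakly compact. Hence $E\delta(Z)$ in (3) attains its minimum. By Lemma 2 this minimum is positive. ∎

**Theorem 3.** *Let the updates be of type S. Put $N=2^n$, $j=\lfloor Nr\rfloor$, and*
$$\omega=r(1-r)-\Big(r-\frac jN\Big)\Big(\frac{j+1}N-r\Big).$$
*Suppose that*
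$$d\ge\frac{\sigma}{N\sqrt\omega}\min\{N-1,\ \max(j+1,N-j)\}.\tag{19}$$
*Then $C_n^*=\sigma\sqrt\omega$, and a worst-case order quantity is*
$$\underline q_n^*=\mu+\frac{(2j+1-N)\sigma}{2N\sqrt\omega}.$$
*In particular, $G_n\le4^{-n-1}/[r(1-r)]$. Under (1), condition (19) holds for all large $n$.*

**Proof.** Let $\Gamma\in\{j/N,(j+1)/N\}$ be a random variable with mean $r$. Then $\omega=E[\Gamma(1-\Gamma)]>0$.

Apply (2) with the stated quantity and $\Delta=\sigma/\sqrt\omega$. Here $1-z=(2j+1)/(2N)$, so Lemma 3 gives $E\delta(Z)\ge1/(4N^2)$. The bracket in (2) is therefore at most $\omega$. Hence $C_X(\underline q_n^*)\le\sigma\sqrt\omega$ for every $X\in\mathcal F_n$.

For the reverse bound, use $n$ fair coins, independent of $\Gamma$, to generate a uniform index $I\in\{1,\dots,N\}$. Put
$$\eta=\mathbf 1_{\{I>N\Gamma\}},\qquad X=\mu+\Delta(\eta-1+\Gamma).$$
Let $X_k$ be the conditional mean of $X$ given $\Gamma$ and the first $k$ coins. Then $X_0=\mu$, and each update conditionally takes two opposite values with equal probabilities. Moreover, $\operatorname{Var}(X)=\Delta^2\omega=\sigma^2$.

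We have $X=\mu$ if $\Gamma\in\{0,1\}$, and $|X-\mu|\le\Delta\max(\Gamma,1-\Gamma)$ otherwise. Thus (19) ensures $X\in\mathcal F_n$. Since $E\eta=1-r$, (4) gives $C_X(q)\ge\Delta\omega=\sigma\sqrt\omega$ for all $q$.

The bound on $G_n$ follows from $r(1-r)-\omega\le1/(4N^2)$. The right side of (19) tends to $\sigma\max(r,1-r)/\sqrt{r(1-r)}$, which is less than $d$ under (1). ∎

For $n=1$ and $r>1/2$, Theorem 3 gives the quantity $\mu+\sigma/\sqrt{8(1-r)}$ for a symmetric demand. We now state the main result.

**Theorem 4.** *Assume (1), and let the updates be of type U. There are constants $b_r,B_r>0$, depending only on $r$, and $n_0=n_0(r,d/\sigma)$ such that, for $n\ge n_0$, the family $\mathcal F_n$ is non-empty and*
$$b_r\,n^{-3/2}\Big(\frac{e\ln2}2\Big)^n\le G_n\le B_r\,n^{-3/2}\Big(\frac{e\ln2}2\Big)^n.$$
*The lower bound is already guaranteed by ordering $q_S$. Every worst-case order quantity satisfies $|\underline q_n^*-q_S|\le B_r\sigma\sqrt{\varepsilon_n}$.*

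**Proof.** The lower bound follows from (3) and Theorem 1(b).

For $r'$ near $r$, run (5) from $z=1-r'$ and put
$$X_k=\mu+\frac{\sigma(Z_k-z)}{\sqrt{\operatorname{Var}(Z_n)}}.\tag{20}$$
By Theorem 1(a),
$$\operatorname{Var}(Z_n)=r'(1-r')-E[Z_n(1-Z_n)]\ge r'(1-r')-B\varepsilon_n.$$
Since $Z_n\in[0,1]$ and (1) is strict, $X_n\in\mathcal F_n$ for all large $n$, uniformly for $r'$ in a neighborhood of $r$. Applying (4) with $\eta=Z_n$ gives
$$C_n^*\ge\sigma\sqrt{r'(1-r')-B\varepsilon_n}+(\underline q_n^*-\mu)(r'-r).\tag{21}$$
The choice $r'=r$ proves the upper bound on $G_n$.

The derivative of $\sigma\sqrt{r(1-r)}$ in $r$ is $\mu-q_S$, and $C_n^*\le C_S$. Taylor's formula in (21) therefore gives
$$(\underline q_n^*-q_S)(r'-r)\le B_r\sigma\,[(r'-r)^2+\varepsilon_n].$$
Take $r'=r\pm\sqrt{\varepsilon_n}$ and enlarge $B_r$. ∎

In the example (20), most of the variance comes from the early updates. Excluding this slows the loss of the gain, but does not prevent it.

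**Theorem 5.** *Assume (1). Let the updates be of type U, and restrict $\mathcal F_n$ by requiring $\operatorname{Var}(X_k-X_{k-1})=\sigma^2/n$ for every $k$. There is a constant $B_r$ such that, for all large $n$, the restricted family is non-empty and its gain satisfies*
$$\frac1{8n}\le G_n\le\frac{B_r}n.$$

**Proof.** The set of points within distance $a$ of $\{0,1\}$ has length at most $4a$. Hence $\sqrt{\delta(x+hV)}$ is stochastically at least as large as a uniform variable on $[0,h/2]$. Thus
$$E\delta(x+hV)\ge\frac{h^2}{12}=\frac14\operatorname{Var}(hV).$$
In the normalization of (3), the last update has variance $r(1-r)/n$. Conditioning on the past gives $E\delta(Z)\ge r(1-r)/(4n)$, and so $G_n\ge1/(8n)$.

For the upper bound, run (5) from $z=1-r$ and let $e_k=E[Z_k(1-Z_k)]$. Its $k$th step has variance $e_{k-1}-e_k$, and $e_0=r(1-r)>e_1$. We mix $2n$ martingales, all starting at $z$. For each $j=1,\dots,n$ we use the following two:

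- with weight $1$, stay at $z$ through time $j-1$ and then follow (5);
- with weight $e_j/(e_0-e_1)$, make a single step of (5) at time $j$ and no other move.

The total weight is $n+a_n$, where $a_n=\sum_{j=1}^ne_j/(e_0-e_1)$. By Theorem 1(a), $a_n$ is bounded in $n$. The normalized mixture is of type U and stays in $[0,1]$. Its $k$th step has variance
$$\frac{\sum_{j=1}^k(e_{k-j}-e_{k-j+1})+e_k}{n+a_n}=\frac{r(1-r)}{n+a_n},$$
which does not depend on $k$.

Rescale this mixture as in (20). By (1), the resulting demand is admissible for large $n$. By (4), its cost is at least $C_S\sqrt{n/(n+a_n)}$ for every $q$. Hence $G_n\le a_n/(2n)$. ∎

## 5. Final remarks

Under (1), Theorems 2–4 show how far the worst-case guarantees of [8] extend from the demand itself to its successive updates. None of the three shape assumptions yields a gain that stays bounded away from zero. Zero skewness becomes worthless after $\lceil\log_2(1/\min(r,1-r))\rceil$ updates; for $r=0.9$, four updates suffice. Under symmetry, our bound on the gain falls by a factor of four per update. Under symmetry and unimodality, the exponential factor takes almost twelve updates to halve.

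The conditional variances in our model are unknown and may depend on the past, and the examples rely on this freedom. We have not optimized the constants $b_r$ and $B_r$, and we do not know whether $G_n/\varepsilon_n$ converges in Theorem 4. The rates for critical ratios outside (1) and the best-case order quantities are not treated here.
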